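# How Many Observed Nodes Determine a Cartesian Product Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cartesian product graphs model multi-way data in graph signal processing (GSP) and in Gaussian graphical models (GM). Because every factor edge is repeated throughout the product, the factors may remain learnable when some nodes are never observed. We ask how few nodes are enough. For generic weighted factors on $p_1\ge p_2$ vertices, we prove that the minimum is
$$\sqrt{p_1^2+p_2^2}+O(\sqrt{p_2})$$
out of the $p_1p_2$ nodes. The lower bound is a parameter count. The upper bound is attained by an explicit set of nodes whose effective resistances determine both factors globally. For two factors of equal size $p$, the answer is $(\sqrt2+o(1))p$, so the observed nodes are too few even to connect the rows and columns of the data matrix.

## 1 Introduction

Many datasets are indexed by pairs, such as (sensor, time) or (object, view). A Cartesian product graph describes their dependencies through one graph on the rows and one on the columns. Shi and Mishne (2024) learn the two factor Laplacians by penalized maximum likelihood estimation (MLE) and prove consistency when all nodes are observed.

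They also consider *structural missingness*, in which some nodes are absent from every signal. For a general graph, the edges at such nodes cannot be recovered. In a product, they argue, copies of these edges survive in other rows and columns. Their algorithm MWGL-Missing works well in an experiment with a quarter of the nodes removed, but it comes with no identifiability guarantee.

In this paper, we find how far structural missingness can go. The factors have about $(p_1^2+p_2^2)/2$ weights, and $m$ nodes supply about $m^2/2$ covariances. Hence roughly $\sqrt{p_1^2+p_2^2}$ nodes are necessary. There is reason to doubt that so few suffice. For large factors of comparable size, the observed entries then split into many groups that share no row or column. Moreover, almost no covariance may be redundant, and yet the resulting nonlinear equations must have only one solution. We show that the count is nevertheless attained.

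Our contributions are:

- We determine the minimum number of observed nodes up to an additive $O(\sqrt{p_2})$, for all factor sizes, with an explicit construction.
- We prove that this construction identifies the factors locally, and that hiding three suitable rows loses only one unavoidable direction.
- We show that this redundancy implies global identifiability. Consistency of the marginal MLE follows.

The main theorem concerns generic weights, so it holds outside a null set in the space of all edge weights. It makes no claim about a prescribed sparse graph, nor about conditioning or computation.

### 1.1 Related Work

In **GSP**, product graphs are learned from complete signals by Kadambari and Chepuri (2021) and Shi and Mishne (2024, 2025). Buciulea et al. (2022) allow hidden nodes, without product structure, and target the graph on the observed nodes.

In **GM**, Kronecker sum precision matrices were studied by Kalaitzis et al. (2013) and Greenewald et al. (2019). Lu et al. (2026) give an EM algorithm for structural missingness in Kronecker product models. Jacobian criteria for identifiability up to finitely many solutions are standard for latent variable models (Leung et al., 2016).

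In **electrical networks**, recovering weights from terminal measurements is the discrete Calderón problem. Curtis et al. (1998) treat circular planar networks, and Boyer et al. (2016) give a Jacobian test for general ones. Nguyen and Vu (2026) study how the Jacobian rank depends on the terminals, and bound it from below by degenerating the weights. We use the same general principle of degeneration. In these works, each edge has its own unknown weight.

Our passage from local to global identifiability is inspired by **rigidity theory**. Tanigawa (2015) proved that a graph which stays rigid after deleting any vertex is globally rigid. We prove an analogue by a different argument, starting from Connelly's (2005) local diffeomorphism between two generic solutions.

## 2 Background

We write $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\dagger$ for the pseudo-inverse. Let $A\oplus B=A\otimes I+I\otimes B$, $x\odot y=xy^T+yx^T$, and $x\wedge y=xy^T-yx^T$. The relation $x\perp y$ means $x^Ty=0$, also for complex vectors. Divided differences of a function $f$ are $f[a,b]$ and $f[a,b,c]$. Throughout,
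$$\rho=\sqrt{p_1^2+p_2^2},\qquad d=\binom{p_1}{2}+\binom{p_2}{2}.$$

### 2.1 Preliminaries

Let $\Theta$ be the set of pairs $\theta=(A,B)$ of real positive semidefinite matrices, of orders $p_1$ and $p_2$, each with kernel $\mathbb R\mathbf 1$. It is open in the $d$-dimensional space of pairs of symmetric matrices with zero row sums. It contains all pairs of Laplacians of connected graphs, and for these $A\oplus B$ is the Laplacian of the Cartesian product.

Call $\theta$ *generic* if its $d$ above-diagonal entries are algebraically independent over $\mathbb Q$. Almost every choice of positive edge weights is generic. For generic $\theta$, both matrices have simple spectra and their eigenvectors have no zero entries, because these are nonempty Zariski-open conditions over $\mathbb Q$.

### 2.2 Smooth Signals

A smooth signal is $X\sim\mathcal N(0,K)$, where $K=(A\oplus B)^\dagger$. Node $(i,l)$ lies in *row* $i$ and *column* $l$. The effective resistance between nodes $x$ and $y$ is
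$$R_{xy}=K_{xx}+K_{yy}-2K_{xy}=\mathbb E(X_x-X_y)^2 .$$
It is a rational function of $\theta$ over $\mathbb Q$.

## 3 Product Graph Identification

### 3.1 Masks

A *mask* $\Psi$ is a set of observed nodes. It is *identifying* if, for every generic $\theta$, no other point of $\Theta$ gives the same $K_{\Psi\Psi}$. Let $m^*(p_1,p_2)$ be the least size of an identifying mask. For a set $H$ of rows, $\Psi_H$ denotes $\Psi$ with the nodes in these rows removed.

**GM Interpretation:** The observed data have law $\mathcal N(0,K_{\Psi\Psi})$. Thus $m^*$ is the number of nodes needed when signals are unlimited.

**Network Interpretation:** Put $\Phi_\Psi(\theta)=(R_{xy})_{x,y\in\Psi}$. Our upper bound uses only $\Phi_\Psi$. It therefore also applies to a resistor network with terminals $\Psi$, and to signals that each carry an unknown additive offset.

### 3.2 A Near-Minimal Mask

The mask below has one node in each row and about $k$ further nodes. The equations between the first $p_1$ nodes pay for $A$. The further nodes give about $kp_1+k^2/2$ equations for $B$, and this equals $p_2^2/2$ when $p_1+k=\rho$.

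> **Algorithm 1: Mask construction**
>
> **Input:** $p_1\ge p_2$ and an integer $\kappa\ge1$.
>
> 1. Put $t=\lceil\sqrt{p_2}\rceil$ and $P=\lceil(p_2-3)/t\rceil$. Cut columns $4,\dots,p_2$ into $P$ blocks of size $t$, the last possibly shorter. Blocks $0,\dots,\kappa$ are *probe blocks*. The other $q=P-\kappa-1$ are *target blocks*.
> 2. Put $\sigma=\lfloor q/2\rfloor+1$, $\mu=\lceil\sigma/\kappa\rceil$, $\ell=\mu\kappa-\sigma$, and $b=q-\lfloor q\ell/\kappa\rfloor$.
> 3. Observe $P+\kappa+2$ *core rows* in columns $1,2,3$. Name $\kappa+2$ of them $a_0,\dots,a_{\kappa+1}$. For $j\le\kappa$, also observe $a_j$ on all of block $j$.
> 4. Observe three *auxiliary rows* in columns $1,2,3,4$.
> 5. Observe every other row once. Place $\mu$ of these *single rows* in each target column, $b+1$ in each column of block $0$, and the rest in column $1$.
>
> **Output:** the mask $\Psi$.

Call $\kappa$ *feasible* if $q\ge1$ and there are enough rows to leave at least three single rows in column $1$. Fix three such rows $r_1,r_2,r_3$, and let $M$ be the set of all single rows.

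**Lemma 1 (Size of the mask).** *If $p_1\ge p_2\ge200$, some feasible $\kappa$ gives $|\Psi|\le\rho+13\sqrt{p_2}$.*

## 4 Theoretical Results

We make two assumptions:

- **(A1)** $p_1\ge p_2\ge2$.
- **(A2)** The true pair $\theta$ is generic.

Given a set $M$ of at least four rows containing $r_1,r_2,r_3$, call a triple $H$ *admissible* if $H\subset\{r_1,r_2,r_3,i\}$ for some $i\in M$.

**Theorem 2 (Local identifiability with hidden rows).** *Let $\Psi$ come from Algorithm 1 with feasible $\kappa$. For every admissible $H$, the kernel of $d\Phi_{\Psi_H}$ at $\theta$ has dimension at most one.*

One dimension is unavoidable, since rotating three hidden coordinates about $\mathbf 1$ changes no observation. The proof computes the rank at a degenerate complex point, where the equations reduce to Cauchy and Vandermonde systems.

**Theorem 3 (Transfer to permuted masks).** *Let $\Psi$ be any mask and $M$ any set of rows as above for which the conclusion of Theorem 2 holds. If $\theta'\in\Theta$ and $\Phi_\Psi(\theta')=\Phi_\Psi(\theta)$, then $\Phi_{g\Psi}(\theta')=\Phi_{g\Psi}(\theta)$ for every even permutation $g$ of $M$.*

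Thus a competing solution must also match many resistances that were never measured. An elementary spectral argument then excludes it.

**Lemma 4 (Completion from a column).** *Let $\theta'\in\Theta$ have the same resistances as $\theta$ within column $1$. Suppose that each column $l\ne1$ has a node $(k,l)$ whose resistances to $(i,1)$ agree for all $i\ne k$. If $p_2\ge6$, or if they also agree for $i=k$, then $\theta'=\theta$.*

**Theorem 5 (Node threshold).** *Under (A1),*
$$\rho-2<m^*(p_1,p_2)\le\rho+15\sqrt{p_2}.$$
*More precisely:*

*(a) If $|\Psi|\le\rho-2$, every generic $\theta$ lies in a positive-dimensional family with the same $K_{\Psi\Psi}$.*

*(b) There is an explicit mask with $|\Psi|\le\rho+15\sqrt{p_2}$ such that, at every generic $\theta$, $d\Phi_\Psi$ is injective and no other point of $\Theta$ has the same $\Phi_\Psi$.*

**Corollary 6 (Consistency).** *Use the mask of Theorem 5(b), and let $\theta$ be interior to a compact set $\mathcal K\subset\Theta$. The marginal MLE over $\mathcal K$ from $n$ independent signals is consistent and asymptotically normal at rate $n^{-1/2}$.*

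Some condition like (A2) is needed for injectivity of the differential.

**Proposition 7 (An exceptional pair).** *If both factors are unweighted complete graphs and $|\Psi|\le p_1+p_2-8$, the differential of $\theta\mapsto K_{\Psi\Psi}$ is not injective there.*

All proofs are in the supplement.

## 5 An Example

Take $p_1=p_2=10^4$, so that the product has $10^8$ nodes. The choice $\kappa=42$ gives $t=P=100$, $q=57$, $\mu=1$, and $b=40$. It requires $9{,}947$ rows and is therefore feasible. The mask has $14{,}597$ nodes, while every identifying mask has at least $14{,}141$. Any mask that connects all rows and columns needs $19{,}999$.

Each of the $5{,}697$ target columns holds one observed node, which is also alone in its row. No edge of the second factor at such a column has a copy with both endpoints observed. All these edges are still determined.

## 6 Conclusions

For generic Cartesian products, the parameter count gives the number of nodes that must be observed, up to a lower-order term. We leave open whether that term is bounded, whether the analogous threshold $\sqrt{\sum_i p_i^2}$ holds for more factors, and how many signals are needed near the threshold.

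---

# Supplementary Materials

## A Proofs of the Main Results

### A.1 Proof of Lemma 1: Size of the Mask

Take $\kappa=\lceil(\rho-p_1)/t\rceil+5$ and put $k=\kappa t$. We have $P\le t\le\sqrt{p_2}+1$. For $p_2\ge200$,
$$(\kappa+1)t\le\rho-p_1+7t\le(\sqrt2-1)p_2+7\sqrt{p_2}+7<p_2-3 .$$
Hence $q\ge1$, and there are at most $2t$ core rows.

Since $q\mu+b+1\le q+q\sigma/\kappa+2$, the number $m_0$ of rows required for feasibility satisfies
$$m_0\le tq+(tq)(t\sigma)/k+4t+6 .$$
Using $tq\le p_2-k$, $t\sigma\le(p_2-k)/2+t$, and $t\ge6$, we obtain
$$2km_0+k^2\le p_2^2+12tp_2 .$$
On the other hand, $p_1+k\ge\rho+5t$ gives
$$2kp_1+k^2\ge p_2^2+10t\rho\ge p_2^2+14tp_2.$$
Thus $m_0\le p_1$. Finally,
$$|\Psi|=p_1+(\kappa+1)t+2(P+\kappa+2)+9\le\rho+11t+9\le\rho+13\sqrt{p_2}.\qquad\square$$

### A.2 Proof of Theorem 2: Local Identifiability

Write $H=\{h_1,h_2,h_3\}$. Call a vector $x\in\mathbb C^{p_2}$ *observed in row $i$* if $e_i\otimes x$ is supported on $\Psi_H$. A matrix identity on $\Psi_H\times\Psi_H$ may be tested against any two such vectors. We repeatedly use that matrix rank is lower semicontinuous.

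**Step 1: A relaxed linear system.** Put $N=B^\dagger$, $J=\mathbf 1\mathbf 1^T/p_2$, and $T=(I+A\otimes N)^{-1}$. Diagonalizing $B$ shows that
$$K=A^\dagger\otimes J+(I\otimes N)T .$$
For a tangent vector $(\dot A,\dot B)$, put $F=-N\dot BN$ and $\tilde Z=A^\dagger\dot AA^\dagger$. Then $\dot A=A\tilde ZA$ and
$$\dot K=T(I\otimes F-\dot A\otimes N^2)T-\tilde Z\otimes J .$$

Consider the homogeneous system
$$\big[T(I\otimes F-\Delta\otimes N^2)T-Z\otimes J\big]_{xy}=\phi(x)+\phi(y)\qquad(x,y\in\Psi_H),\tag{1}$$
$$\Delta=AZA+\sum_{i=1}^3(Ae_{h_i})\odot y_i .$$
Its unknowns are:

- a symmetric $F$ with $F\mathbf 1=0$;
- a symmetric $Z$ that vanishes in the rows and columns indexed by $H$;
- vectors $y_1,y_2,y_3\perp\mathbf 1$;
- a function $\phi$ on $\Psi_H$ that vanishes at one fixed node of each row.

Every vector in $\ker d\Phi_{\Psi_H}$ gives a solution with $\Delta=\dot A$ and $F=-N\dot BN$. Indeed, such a vector satisfies $\dot K_{xy}=(\dot K_{xx}+\dot K_{yy})/2$ on $\Psi_H$. We normalize $\phi$ by adding a matrix $\zeta\odot\mathbf 1$ to $\tilde Z$, which leaves $A\tilde ZA$ unchanged. We then write the result as $Z+\sum_ie_{h_i}\odot z_i$ and set $y_i=Az_i$.

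There is also a three-dimensional space of solutions with $\Delta=0$ and $F=0$, given by $y_i=\sum_{i'}c_{ii'}Ae_{h_{i'}}$ with $c$ antisymmetric. It therefore suffices to show that (1) has nullity at most four.

The coefficients of (1) are rational in $(A,N)$ over $\mathbb Q$, and $(A,N)$ is generic. So it is enough to prove this bound at **one complex symmetric pair** with $A\mathbf 1=0$, $N\mathbf 1=0$, and $I+A\otimes N$ invertible.

**Step 2: Splitting the system.** In $\mathbb C^{p_2}$, let
$$o=\tfrac{1+\sqrt{-1}}2e_1+\tfrac{1-\sqrt{-1}}2e_2,\qquad \bar e_l=e_l-o\quad(l\ge3).$$
Then $o^To=0$ and $o^T\mathbf 1=1$. The $\bar e_l$ are orthonormal and orthogonal to $o$ and $\mathbf 1$. Together with $o$ and $\mathbf 1$ they form a basis. We take
$$N=\sum_{l,l'\ge3}\bar N_{ll'}\,\bar e_l\bar e_{l'}^T$$
with $\bar N$ symmetric, so that $No=N\mathbf 1=0$.

Let $k_1,k_2,k_3$ be the auxiliary rows. Call a row *main* if it is neither hidden nor auxiliary. Let $A$ be block diagonal, with three unit edges $h_ik_i$ and a symmetric block $A_{\rm m}$ with zero row sums on the main rows.

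Let $x\perp\mathbf 1$ be observed in row $i$. Choose a core or auxiliary row $k$ in a different block of $A$, and test (1) against $e_i\otimes x$ and $e_k\otimes o$. The left side vanishes. Hence $\phi$ is constant on each row, so $\phi=0$.

Consider the following conditions on $(A_{\rm m},\bar N)$.

1. The equations between main rows, which involve only $F$ and the main block of $Z$, force both to vanish.
2. If $F=0$ and $Z=0$, the equations between auxiliary and main rows force every $y_i$ to vanish on the main rows.
3. If $F=0$, $Z=0$, and the $y_i$ vanish on the main rows, the equations between auxiliary rows have nullity at most four.

Once $F=0$, testing against $e_{k_i}\otimes o$ shows that row $k_i$ of $Z$ vanishes. So the three conditions together imply the required bound. Each is Zariski open in an irreducible parameter space. We may therefore verify them at three different points.

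**Step 3: Conditions 2 and 3.** Put $e_i^\pm=e_{h_i}\pm e_{k_i}$. When $Z=0$, we have $\Delta=\sum_ie_i^-\odot y_i$.

For condition 2, take $A_{\rm m}=0$ and $N=ss^T$, where $s=\sum_l\bar e_l$. The equation between $(k_i,3)$ and an observed main node $(k,l)$ is
$$y_i(k)\,\big[N^2(I+2N)^{-1}\big]_{3l}=0 .$$
The matrix in brackets is a nonzero multiple of $ss^T$, and $s$ has no zero entry. Thus $y_i(k)=0$.

For condition 3, take $\bar N$ diagonal with distinct positive entries. Test against $e_{k_i}\otimes\bar e_l$ and $e_{k_{i'}}\otimes\bar e_l$ for $l=3,4$. Put $Y_{ii'}=(e_i^-)^T\Delta e_{i'}^+$. Since $(e_i^+)^T\Delta e_{i'}^+=0$, we obtain
$$(e_i^-)^T\Delta e_{i'}^-=(1+2\bar N_{ll})(Y_{ii'}+Y_{i'i}),\qquad l=3,4 .$$
Both sides must vanish. So $\Delta$ is determined by the antisymmetric $3\times3$ matrix $Y$. Also $\Delta\mathbf 1=0$ gives $Y\mathbf 1=0$, which leaves at most one dimension for $\Delta$. The map $(y_i)\mapsto\Delta$ has a three-dimensional kernel because the $e_i^-$ are independent. This proves condition 3.

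The remaining steps prove condition 1.

**Step 4: A degenerate point.** Write $u_c$ for the $c$-th column of block $u$. At most one row of $H$ has its node outside column $1$. If that node lies in a target column, call this column $l_*$. Otherwise let $l_*$ be any target column. Call the block columns other than $l_*$ *kept*. Every kept target column retains its $\mu$ single rows, and every column of block $0$ retains at least $b$. In sums over blocks, we omit terms whose column is absent or not kept.

Choose distinct positive numbers $\beta_u$, one for each block. Set $N\bar e_3=\bar e_3$ and $N\bar e_{l_*}=0$. On the kept columns, set
$$\bar N=\Lambda+\eta\,\Xi .$$
Here $\Lambda$ is diagonal with value $\beta_u$ on block $u$. The symmetric matrix $\Xi$ has entry $1$ at $(j_c,u_c)$ when $j$ is a probe block and $u$ a target block, and zero at all other pairs. The number $\eta>0$ will be small.

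Let $C$ be the set of core rows. Let $A_C$ be the Laplacian of a unit-weight path on $P$ core rows, with $a_0,\dots,a_{\kappa+1}$ attached as leaves to one end. Define
$$g_{a,w}(\nu)=e_a^T(I+\nu A_C)^{-1}w .$$
There is a polynomial $\chi$ of degree $P$, with negative roots, that has the following property. For every polynomial $\pi$ of degree at most $P$ and all numbers $\varepsilon_0,\dots,\varepsilon_\kappa$, some $w$ satisfies
$$g_{a_j,w}(\nu)=\frac{\pi(\nu)}{\chi(\nu)}+\frac{\varepsilon_j}{1+\nu}\qquad(0\le j\le\kappa).\tag{2}$$
Indeed, on vectors that are constant on the leaves, $A_C$ acts as an irreducible tridiagonal matrix of order $P+1$. Its eigenvalues are distinct, one is zero, and its eigenvectors are nonzero on the leaves. Partial fractions give the first term of (2). The vectors $e_{a_j}-e_{a_{\kappa+1}}$ have eigenvalue $1$ and give the second.

Let $W$ be spanned by $o$, $\bar e_3$, and the $\bar e_l$ with $l$ kept. It is $N$-invariant, and
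$$W=\operatorname{span}\{g_{a,w}(N)x:\ a\in C,\ w\in\mathbb C^C,\ x\in W\text{ observed in row }a\}.\tag{3}$$
The vectors $o$ and $\bar e_3$ arise from $w=\mathbf 1$. For fixed $c$, the $\bar e_{u_c}$ span an invariant space of dimension at most $P$. By (2), the right side of (3) contains the invariant subspace generated by the probe vectors $\bar e_{j_c}$. Since $\eta\ne0$, that subspace contains $\sum_{u\text{ target}}\beta_u^r\bar e_{u_c}$ for every $r\ge0$. It therefore contains each $\bar e_{u_c}$, which proves (3).

Let $O=M\setminus H$, and fix vectors $w_i\in\mathbb R^C$ for $i\in O$, to be chosen in Step 6. Set $A_{\rm m}=A_0+\gamma A_1$, where $A_0=\operatorname{diag}(A_C,0)$. The symmetric matrix $A_1$ has $(C,i)$ block $-w_i$, no other off-diagonal entries, and zero row sums.

Substitute $Z_{CO}=\gamma Z'$. The equations between $C$ and $O$ then vanish identically at $\gamma=0$. Divide them by $\gamma$, and let $\gamma\to0$ in the whole system. It suffices to show that the limit system has only the zero solution.

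With $T_C=(I+A_C\otimes N)^{-1}$, the limit equations on the observed core nodes are
$$T_C\big(I\otimes F-A_CZ_{CC}A_C\otimes N^2-Z_{CC}\otimes J\big)T_C=0.\tag{4}$$
For observed nodes $(i,l)$ and $(k,l')$ with $i,k\in O$, they are
$$Z_{ik}=p_2\,\delta_{ik}F_{ll'}.\tag{5}$$

For the mixed equations, write $\partial f(N)[F]$ for the derivative of a matrix function in direction $F$. The $(a,i)$ block of $T(I\otimes F)T$ is $\partial f(N)[F]$ with $f(\nu)=\nu[(I+\nu A)^{-1}]_{ai}$. Moreover, if $Z_{CC}=0$, then $A_{\rm m}ZA_{\rm m}=O(\gamma^2)$. Hence, when $Z_{CC}=0$, the mixed limit equations are
$$x^T\,\partial f_{a,i}(N)[F]\,e_l=Z'_{ai}\,\frac{x^T\mathbf 1}{p_2},\qquad f_{a,i}(\nu)=\nu^2g_{a,w_i}(\nu).\tag{6}$$
Here $x$ is observed in row $a\in C$, and $(i,l)$ is the observed node of $i\in O$.

**Step 5: The core equations.** The eigenvectors $o$ and $\bar e_3$ of $N$ are observed in every core row. For either one, $T_C$ maps $\mathbb C^C\otimes y$ onto itself, where $y$ is that eigenvector. So (4) gives
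$$Z_{CC}=p_2(o^TFo)I,\qquad A_CZ_{CC}A_C=(\bar e_3^TF\bar e_3)I .$$
Since $A_C^2$ is singular and nonzero, $Z_{CC}=0$.

For $y\in\{o,\bar e_3\}$, equation (4) now gives $x^Tg_{a,w}(N)Fy=0$ for every $w$ and every $x$ observed in row $a$. By (3),
$$Fo\perp W,\qquad F\bar e_3\perp W.\tag{7}$$

**Step 6: The kept columns.** Let $E(l,l')=\bar e_l^TF\bar e_{l'}$ for kept $l,l'$. The vector $\bar e_{j_c}$ is observed in row $a_j$ and is orthogonal to $\mathbf 1$. So (4), (6), and (7) imply
$$\partial f_{jj'}(\bar N)[E]\,(j_c,j'_{c'})=0,\qquad f_{jj'}(\nu)=\big[(A_C+\nu^{-1}I)^{-1}\big]_{a_ja_{j'}},\tag{8}$$
$$\partial f_{a_j,i}(\bar N)[E]\,(j_c,v_{c'})=0.\tag{9}$$
These hold for all probe blocks $j,j'$ and every row $i\in O$ observed in a kept column $v_{c'}$. We show that they force $E=0$ for small $\eta$.

Expanding resolvents gives the standard formula
$$\partial f(\Lambda+\eta\Xi)[E]_{xy}=f[\Lambda_x,\Lambda_y]E_{xy}+\eta\sum_zf[\Lambda_x,\Lambda_z,\Lambda_y]\big(\Xi_{xz}E_{zy}+E_{xz}\Xi_{zy}\big)+O(\eta^2).$$
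We let $\eta\to0$, first dividing by $\eta$ those equations whose leading coefficient is zero. Again it suffices that the limit system forces $E=0$.

For $\nu>0$, the matrix $(A_C+\nu^{-1}I)^{-1}$ is entrywise positive, because the core graph is connected. Differentiating shows that $f'_{jj'}>0$. Thus the limit of (8) says that $E$ vanishes between probe columns.

For a row $i$ observed in $v_{c'}$, property (2) lets us choose $w_i$, independently of $\eta$, so that
$$f_{a_j,i}(\nu)=(\nu-\beta_v)\,\vartheta_i(\nu)+\varepsilon_{ji}\,\frac{\nu^2}{1+\nu}.$$
Here $\varepsilon_{ji}\in\{0,1\}$ and the $P$ values $\vartheta_i(\beta_u)$ are ours to prescribe. We always take $\vartheta_i(\beta_j)=0$ on probe blocks.

If $\varepsilon_{ji}=1$, then since $\nu^2/(1+\nu)$ has positive derivative, the limit of (9) is
$$E(j_c,v_{c'})=0.\tag{10}$$
If $\varepsilon_{ji}=0$, the leading coefficient vanishes, and $f_{a_j,i}[\beta_j,\beta_u,\beta_v]=\vartheta_i[\beta_j,\beta_u]$. After dropping the entries between probe columns, the limit is
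$$\sum_{u\text{ target}}\frac{\vartheta_i(\beta_u)}{\beta_u-\beta_j}\Big(E(u_c,v_{c'})+\delta_{v0}\,E(j_c,u_{c'})\Big)=0.\tag{11}$$

*Rows in target columns.* Order the target blocks cyclically. Let $S_v$ consist of $v$ and its next $\lfloor q/2\rfloor$ successors. Then $|S_v|=\sigma$, and any two target blocks satisfy $u\in S_v$ or $v\in S_u$. Split $S_v$ into $\mu-1$ parts of size $\kappa$ and a last part of size $\kappa-\ell$.

Also let the sets $U_v$ be successive cyclic intervals of length $\ell$ in $\{1,\dots,\kappa\}$. Each $j\in\{1,\dots,\kappa\}$ belongs to at least $\lfloor q\ell/\kappa\rfloor$ of them, so it misses at most $b$.

Assign the parts of $S_v$ to the $\mu$ rows in column $v_{c'}$. For the row $i$ with part $S$, let $\vartheta_i(\beta_u)$ be the indicator of $u\in S$. Put $\varepsilon_{0i}=1$. For the last part, also put $\varepsilon_{ji}=1$ for $j\in U_v$. Set all other $\varepsilon_{ji}$ to zero.

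For each $c$, (11) is then a system of $|S|$ equations for the entries $E(u_c,v_{c'})$, $u\in S$. Its Cauchy matrix $(1/(\beta_u-\beta_j))$ has full column rank, so these entries vanish. By symmetry of $E$, all entries between target columns vanish. In addition, (10) gives $E(j_c,v_{c'})=0$ for $j\in\{0\}\cup U_v$.

*Rows in block $0$.* Assign $r=0,\dots,b-1$ to $b$ rows in column $0_{c'}$. For the row $i$ with index $r$, take $\vartheta_i(\beta_u)=\beta_u^r$ on target blocks and all $\varepsilon_{ji}=0$. We already know that $E(u_c,0_{c'})=0$, so (11) becomes
$$\sum_{u:\ j\notin U_u}\beta_u^r\,\frac{E(j_c,u_{c'})}{\beta_u-\beta_j}=0\qquad(0\le r<b,\ 1\le j\le\kappa).$$
For fixed $j,c,c'$, this is a Vandermonde system with at most $b$ unknowns. Hence the remaining entries of $E$ vanish.

Set $w_i=0$ for all unused rows, and fix $\eta>0$ so small that (8) and (9) force $E=0$.

**Step 7: The last column.** By (7), $E=0$, and $F\mathbf 1=0$, the bilinear form $F$ vanishes on $W+\mathbb C\mathbf 1=\bar e_{l_*}^{\perp}$. Therefore $F=\bar e_{l_*}\odot z$ for some $z$, and $F\mathbf 1=0$ gives $z\perp\mathbf 1$.

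Test (4) against $w\otimes e_1$ and $e_a\otimes x$, where $x\in W$ is observed in row $a$. Since $N\bar e_{l_*}=0$, we get
$$(\bar e_{l_*}^Te_1)\,z^Tg_{a,w}(N)x=0 .$$
The first factor is nonzero, so (3) gives $z\perp W$. Hence $F$ is a multiple of $\bar e_{l_*}\bar e_{l_*}^T$. Testing (4) against $e_a\otimes e_1$ on both sides gives $F=0$.

Finally, (5) gives $Z_{OO}=0$, and (6) with $x=o$ gives $Z'=0$. This proves condition 1 and the theorem. $\square$

### A.3 Proof of Theorem 3: Transfer

Let $G$ be the group of rotations of $\mathbb R^{p_1}$ that fix $\mathbf 1$ and every $e_i$ with $i\notin M$. It is compact and connected, and it acts on $\Theta$ by $g(A,B)=(gAg^T,B)$. An element $\Omega$ of its Lie algebra defines the vector field
$$\xi_\Omega(A,B)=(\Omega A-A\Omega,\,0).$$
Wherever $A$ has simple spectrum, the map $\Omega\mapsto\xi_\Omega(A,B)$ is injective.

For $H=\{i,j,k\}$, put $\Omega_H=e_i\wedge e_j+e_j\wedge e_k+e_k\wedge e_i$ and $\xi_H=\xi_{\Omega_H}$. The rotations generated by $\Omega_H$ fix all coordinates outside $H$, so they preserve $\Phi_{\Psi_H}$. For admissible $H$, the field $\xi_H$ therefore spans $\ker d\Phi_{\Psi_H}$ near every generic point. Two different triples give different lines, so $d\Phi_\Psi$ is injective at generic points.

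**A local diffeomorphism.** This step follows Connelly (2005). By the Jacobian criterion, $\mathbb Q(\Phi_\Psi(\theta))$ has transcendence degree $d$. This field is contained in $\mathbb Q(\theta')$, so $\theta'$ is generic too.

The Zariski closure of the complex image of $\Phi_\Psi$ has dimension $d$ and is smooth at $\Phi_\Psi(\theta)$, by genericity. Near both $\theta$ and $\theta'$, the map $\Phi_\Psi$ is a local isomorphism onto this variety. Composing one isomorphism with the inverse of the other gives a local analytic diffeomorphism $\varphi$ with
$$\varphi(\theta)=\theta',\qquad\Phi_\Psi\circ\varphi=\Phi_\Psi .$$
It commutes with complex conjugation, so it is real.

**The diffeomorphism preserves the fields.** For admissible $H$, the map $\varphi$ preserves $\Phi_{\Psi_H}$. Hence $\varphi_*\xi_H=\lambda_H\xi_H$ for a nonvanishing analytic function $\lambda_H$.

Fix four distinct rows $r_1,r_2,r_3,i$. With suitable signs, their four matrices $\Omega_H$ sum to zero, and any three are independent. Applying $\varphi_*$ to this relation shows that the four $\lambda_H$ equal a single function $\lambda$.

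These matrices span a copy of $\mathfrak{so}(3)$. Choose two of its fields $\xi,\xi'$ such that $\xi,\xi',[\xi,\xi']$ are pointwise independent. Then
$$\lambda[\xi,\xi']=\varphi_*[\xi,\xi']=[\lambda\xi,\lambda\xi']=\lambda^2[\xi,\xi']+\lambda(\xi\lambda)\xi'-\lambda(\xi'\lambda)\xi .$$
Comparing coefficients gives $\lambda=1$.

The set of $\Omega$ with $\varphi_*\xi_\Omega=\xi_\Omega$ is a Lie subalgebra. Fix a nonzero $v\perp\mathbf 1$ supported on $\{r_1,r_2,r_3\}$. By linearity, the subalgebra contains $v\wedge w$ for every $w\perp\mathbf 1$ supported on $M$. For $w,w'\perp v$, we have
$$[v\wedge w,\,v\wedge w']=-\|v\|^2\,w\wedge w' .$$
So the subalgebra is the whole Lie algebra of $G$.

**Conclusion.** It follows that $\Phi_\Psi(e^{s\Omega}\theta)=\Phi_\Psi(e^{s\Omega}\theta')$ for small $s$, and then for all real $s$ by analyticity. Every element of $G$ is an exponential, and $G$ contains the even permutations of $M$. This proves the claim. $\square$

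### A.4 Proof of Lemma 4: Completion

Write $A=\sum_{s=1}^{p_1-1}\alpha_su_su_s^T$ with orthonormal $u_s$. Put
$$z_s=(B+\alpha_sI)^{-1}e_1,\qquad h_s=e_1^Tz_s .$$
Primes denote the same quantities for $\theta'$. We have
$$K=\frac{\mathbf 1\mathbf 1^T}{p_1}\otimes B^\dagger+\sum_su_su_s^T\otimes(B+\alpha_sI)^{-1}.$$

The resistances within column $1$ determine $\sum_sh_su_su_s^T$ by double centering. The $h_s$ are distinct, since $e_1^T(B+\alpha I)^{-1}e_1$ is strictly decreasing in $\alpha>0$. After reordering, we may assume $u_s'=u_s$ and $h'_s=h_s$. In particular, $K-K'$ is constant on pairs of nodes in column $1$.

The hypothesis for column $l$ now says that the vector
$$\sum_su_s(k)\,(z_s-z_s')_l\,u_s$$
is constant away from coordinate $k$. Its entries sum to zero, so it equals $c_l\sum_su_s(k)u_s$ for some $c_l$. Since no $u_s(k)$ vanishes,
$$z_s-z_s'=c\quad\text{for all }s,\qquad c_1=0.\tag{12}$$
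If the resistances also agree for $i=k$, then $c=0$. We next prove $c=0$ when $p_2\ge6$.

**The eigenvalues agree.** Put $\tau=\mathbf 1^Tc$. Summing (12) gives $1/\alpha_s-1/\alpha_s'=\tau$. For $r\ne s$, the resolvent identity gives $z_r^Tz_s=(h_r-h_s)/(\alpha_s-\alpha_r)$. Comparing this with its primed version yields
$$\big((1-\tau\alpha_r)(1-\tau\alpha_s)-1\big)\,z_r^Tz_s=\psi_r+\psi_s,\qquad\psi_s=\tfrac12\|c\|^2-c^Tz_s.\tag{13}$$
Define
$$Q_r(\alpha)=\big((1-\tau\alpha_r)(1-\tau\alpha)-1\big)\,z_r^T(B+\alpha I)^{-1}e_1 .$$
By (13), $Q_1-Q_2$ takes the same value at $\alpha_3,\alpha_4,\alpha_5$. The positive eigenvalues of the generic matrix $A$ are algebraically independent over $\mathbb Q(B)$. Hence at least one of $\alpha_4,\alpha_5$ is transcendental over $\mathbb Q(B,\alpha_1,\alpha_2,\alpha_3,\tau)$. The rational function $Q_1-Q_2$ is therefore constant.

Let $\beta>0$ be an eigenvalue of $B$, with unit eigenvector $v$. The residue of $Q_1-Q_2$ at $-\beta$ is
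$$v(1)^2\big((1+\tau\beta)^2-1\big)\Big(\frac1{\alpha_1+\beta}-\frac1{\alpha_2+\beta}\Big).$$
So $\tau(2+\tau\beta)=0$ for at least two values of $\beta$, which forces $\tau=0$.

**The offset vanishes.** Now $c\perp\mathbf 1$, and (13) gives $\psi_s=0$ for all $s$. Suppose $c\ne0$. The function
$$\psi(\alpha)=\tfrac12\|c\|^2-c^T(B+\alpha I)^{-1}e_1$$
is a polynomial of degree $p_2-1$ divided by $\prod_{\beta>0}(\alpha+\beta)$. It vanishes at all $p_1-1$ points $\alpha_s$. Hence $p_1=p_2$ and
$$\psi(\alpha)=\tfrac12\|c\|^2\,\frac{\prod_s(\alpha-\alpha_s)}{\prod_{\beta>0}(\alpha+\beta)} .$$
The coefficient of $1/\alpha$ at infinity is strictly negative in this expression. By the definition of $\psi$, it equals $-c_1=0$. This contradiction shows that $c=0$.

**Conclusion.** In both cases $z_s=z_s'$. Summing entries gives $\alpha_s=\alpha_s'$, so $A=A'$. It also follows that $(B-B')z_s=0$. In the eigenbasis of $B$ on $\mathbf 1^\perp$, the vectors $z_s$ have coordinates $v(1)/(\alpha_s+\beta)$. This scaled Cauchy matrix has rank $p_2-1$. Thus the $z_s$ and $\mathbf 1$ span $\mathbb R^{p_2}$, and $B=B'$. $\square$

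### A.5 Proof of Theorem 5: Node Threshold

**Lower bound.** If $m=|\Psi|\le\rho-2$, then
$$m(m+1)\le\rho^2-3\rho+2<\rho^2-p_1-p_2=2d .$$
So $\theta\mapsto K_{\Psi\Psi}$ has rank less than $d$. Its rank is constant near a generic point, and the constant rank theorem gives (a). If $\theta$ has positive edge weights, so do the nearby points of its fiber.

**Upper bound for $p_2<200$.** Observe column $1$ and one node in every other column. This uses $p_1+p_2-1\le\rho+15\sqrt{p_2}$ nodes, and Lemma 4 gives uniqueness.

**Upper bound for $p_2\ge200$.** Use the mask of Lemma 1, and suppose $\Phi_\Psi(\theta')=\Phi_\Psi(\theta)$. By Theorems 2 and 3, the resistances agree on $g\Psi$ for every even permutation $g$ of $M$. These permutations act 2-transitively on $M$.

Column $1$ is observed in $r_1,r_2,r_3$ and in every row outside $M$. Hence all resistances within column $1$ agree.

Every other column $l$ contains some node $(k,l)\in\Psi$, with $k\ne r_1$. Let $i\ne k$. If $i\notin M$, then $(i,1)\in\Psi$. If $i\in M$, some even permutation of $M$ sends $r_1$ to $i$ and fixes $k$. In either case the resistances between $(i,1)$ and $(k,l)$ agree. Lemma 4 gives $\theta'=\theta$.

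In both ranges, uniqueness and the constant rank theorem imply that $d\Phi_\Psi$ is injective at $\theta$. Since $K_{\Psi\Psi}$ determines $\Phi_\Psi$, the mask is identifying. $\square$

### A.6 Proof of Corollary 6: Consistency

The mask omits at least one node, so $K_{\Psi\Psi}$ is positive definite and smooth on $\Theta$. The sample covariance converges, and hence the average log-likelihood converges uniformly on $\mathcal K$. By Theorem 5(b), its limit has the unique maximizer $\theta$, which gives consistency. Injectivity of the differential makes the Fisher information positive definite at $\theta$. The usual Taylor expansion of the score then gives asymptotic normality (van der Vaart, 1998, Chapter 5). $\square$

### A.7 Proof of Proposition 7: An Exceptional Pair

At $A=p_1I-\mathbf 1\mathbf 1^T$ and $B=p_2I-\mathbf 1\mathbf 1^T$, the identity $\dot K=-K(\dot A\oplus\dot B)K$ reads
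$$-\dot K=\frac{\dot A\oplus\dot B}{(p_1+p_2)^2}+c_1\,\dot A\otimes\mathbf 1\mathbf 1^T+c_2\,\mathbf 1\mathbf 1^T\otimes\dot B$$
for some constants $c_1,c_2>0$.

If two rows contain no observed node, let $\dot A$ be the Laplacian of the edge between them, and let $\dot B=0$. Then $\dot K_{\Psi\Psi}=0$. Two unobserved columns are handled in the same way.

Otherwise, view $\Psi$ as a bipartite graph on the rows and columns. It has at least eight components, of which $s\ge6$ contain an edge. Let $a,b\in\mathbb R^s$ count the rows and the columns in these components. Since $\binom s2>2s$, there is a nonzero symmetric matrix $\Gamma$ with zero diagonal and $\Gamma a=\Gamma b=0$. Writing $[\cdot]$ for the component, set
$$\dot A_{ik}=\Gamma_{[i][k]}/c_1,\qquad \dot B_{jl}=-\Gamma_{[j][l]}/c_2,$$
with zero entries at an unobserved row or column. Both matrices have zero row sums.

For two observed nodes in one component, all terms of $\dot K$ vanish. For nodes in different components, the first term vanishes and the other two cancel. Thus $\dot K_{\Psi\Psi}=0$ for a nonzero tangent vector. $\square$
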